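\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pre}{Pre}
\newcommand{\E}{\mathsf{E}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}
\mainmatter
\title{The Decision Problem for First Order Decision Diagrams with Average Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Decision Problem for Diagrams with Average Aggregation}
\institute{}
\maketitle

\begin{abstract}
Symbolic planners for relational MDPs represent value functions by generalized
first order decision diagrams, which aggregate over objects by maximum, minimum
and average, and they simplify these diagrams by checking them on small focus
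states. We determine exactly when small states can speak for all domain sizes.
The supremum of a diagram over all finite states is computable, or equivalently
is nearly attained on a state of computable size, precisely for the aggregation
prefixes that avoid six patterns. Two of the patterns are classical. The other
four are hard because of the undecidability theorem behind the refutation of
the Aldous--Lyons conjecture. The remaining prefixes form four maximal classes,
and we give an algorithm for each, for predicates of any arity. This extends
the classical prefix classification of first order logic to logic with
averages. We also classify the prefixes over maximum and average for which the
worst case error of replacing one diagram by another is computable.
\end{abstract}

\section{Introduction}

Symbolic dynamic programming \cite{BRP} solves a relational MDP once for all
numbers of objects. To keep its value functions small it must recognize when
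one expression can replace another, and this is a question about infinitely
many states. For existential rewards it is a question of first order logic.
Additive rewards, such as the fraction of stocked shops in an inventory control
(IC) problem, require a richer language. Generalized first order decision
diagrams (GFODDs) \cite{JKK} supply one by replacing quantifiers with the
aggregation operators $\max$, $\min$ and $\avg$.

Joshi, Khardon, Tadepalli, Raghavan and Fern \cite{JKTRF} used such diagrams to
plan with exogenous events. Their planner removes every part of a diagram that
is not needed on a set of {\em focus states}, in their experiments the states
with two shops, and applies the result to much larger states. The error on the
larger states is not analyzed. One would like to know when some computable
amount of checking suffices, and when no method at all can bound the error.

Without averages this is part of the classical decision problem \cite{BGG}.
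For relational sentences with equality, finite satisfiability is decidable for
the prefixes $\exists^*\forall^*$ and $\exists^*\forall\exists^*$, and
undecidable as soon as the prefix contains $\forall\exists\forall$ or
$\forall\forall\exists$. Hescott and Khardon \cite{HK} determined the
complexity of reasoning with GFODDs, for $\max$ and $\min$ aggregation and a
given bound on the number of objects. With averages, exact comparison is
undecidable even when no other operator occurs, by the theorem of Hatami and
Norine on homomorphism densities \cite{HN}. The appropriate question, and the
one that matters for planning, is therefore approximate. Logics with integrals
or probability quantifiers have been studied over general measure spaces
\cite{Keisler,KT}, and logic with averages over random structures \cite{ABL}.
To our knowledge no classification was known for arbitrary finite states.

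Our main contribution is this classification. Write $\E$ for $\max$, $\A$ for
$\min$ and $\M$ (mean) for $\avg$. We show that the supremum of a diagram over
all finite states can be computed to any precision, for diagrams with a given
prefix, if and only if the prefix has none of
\begin{equation}\label{eq:bad}
\A\E\A,\quad \A\A\E,\quad \M\E\E\A,\quad \M\M\E\A,\quad \M\A\E\M,\quad \M\A\M\E
\end{equation}
as a subsequence. Equivalently, the prefix is a subsequence of a word in one of
\begin{equation}\label{eq:good}
\{\E,\M\}^*,\quad \E^*\M\E\{\A,\M\}^*,\quad \E^*\M\E\M^*\A\E^*,\quad
\E^*\A\{\E,\M\}^*.
\end{equation}

The new part of the boundary comes from counting. An object added as a witness
for a $\max$ variable also takes part in every average, so a small state must
either share its witnesses or contain them among its typical objects. One
witness function can always be accommodated, because its graph can be cut into
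small pieces. Two functions whose values cannot be shared describe a pair of
permutations, and optimizing the local statistics of permutations is
undecidable by the work of Bowen, Chapman, Lubotzky and Vidick \cite{BCLV,BCV}.
The hardest positive case is the last class in (\ref{eq:good}). There witnesses
need witnesses of their own without end, and we show how to renew them gradually
so that a finite sample continues to serve.

Our second contribution concerns reductions. For diagrams over $\max$ and
$\avg$, the operators used in \cite{JKTRF}, we show that the worst case
difference of two diagrams is computable exactly for the prefixes
$\E^*\M\E\M^*$ and $\E\M^*\E$ and their subsequences. The value functions of
\cite{JKTRF} are of the first kind. It follows that their reduction has
arbitrarily small error at every domain size, once the focus states reach a
computable size.

\section{Preliminaries: GFODDs and Focus States}

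\head{Diagrams:}
A {\em state} is a finite nonempty interpretation of a finite vocabulary of
predicates and constants. A {\em diagram} is an expression
$B=Q_1x_1\cdots Q_qx_q\,f$, where each $Q_i$ is $\max$, $\min$ or $\avg$ over
all objects, and $f$ assigns a rational in $[0,1]$ to each atomic type of the
variables and constants, equalities included. The graph that represents $f$
plays no role in our arguments. The word $Q_1\cdots Q_q$ is the {\em prefix},
$B(I)$ is the value in state $I$, and $d$ is the total number of variables and
constants. We write $[\varphi]$ for the truth value of $\varphi$.

For example, in IC the largest fraction of shops that one truck can reach is
$\max_t\avg_s[reach(t,s)]$, with prefix $\E\M$. The fraction of shops that have
a truck serving no other shop has prefix $\M\E\A$. If a shop needs both a truck
and a driver of its own, the prefix is $\M\E\E\A$.

\head{Values and Focus Bounds:}
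Let $\val(B)=\sup_I B(I)$. A class of diagrams is {\em solvable} if an
algorithm, given $B$ in the class and a rational $\eps>0$, finds $\val(B)$ to
within $\eps$. A {\em focus bound} is a number $N(B,\eps)$ such that some state
with at most $N(B,\eps)$ objects has value at least $\val(B)-\eps$. By
exhaustive search, a class is solvable if and only if it has a computable focus
bound.

Adding an unused variable does not change a diagram, so solvability passes from
a prefix to its subsequences. Leading $\max$ variables can be turned into
constants without changing $\val$, and we do this without further comment.
Outside the appendix, ``large'' means larger than a number computable from $B$,
the precision and the parameters already chosen. To obtain a focus bound it
suffices to replace every large state by one of computably bounded size and
almost as high a value.

\head{Sampling:}
Draw $m$ independent points from a distribution. Let $g$ be a $[0,1]$-valued
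function of $k$ points, which may use a bounded number of the sample points as
parameters. Condition on the parameters and apply McDiarmid's inequality
\cite{McD}. For large $m$, the average of $g$ over all $k$-tuples from the
sample is within $\delta$ of its mean on fresh points, except with probability
exponentially small in $m$. Hence polynomially many such averages are
simultaneously accurate with probability at least $0.9$. We call this the
{\em sampling bound}.

\head{Homogeneous Sequences:}
Erd\H{o}s's theorem on complete partite subhypergraphs \cite{Erdos}, followed
by the product Ramsey theorem \cite{GRS}, gives the next fact.

\begin{lemma}\label{lem:box}
Given $m,t,q$, let $X$ be a large set, let at least half of the tuples in $X^m$
be called good, and color $X^{2m}$ with $q$ colors. There are distinct elements
$x_{i,s}$, for $1\le i\le m$ and $0\le s<t$, such that every {\em transversal}
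$(x_{i,s_i})_{i\le m}$ is good and the tuples $(x_{i,s_i},x_{i,s'_i})_{i\le m}$
with $s_i<s'_i$ all have the same color.
\end{lemma}
We always take $t\ge3$, so that a middle element of a sequence can serve as
either member of a pair. Then whatever the color records about at most two
elements from each sequence depends only on their order. We refer to this as
{\em homogeneity}.

\section{Constructing Focus States}

This section shows that the four classes in (\ref{eq:good}) are solvable. We
first develop three constructions, each of which is used twice.

\head{Loose States:}
A {\em loose state} $J$ is a finite interpretation in which equality is an
arbitrary binary predicate, together with a nonempty subset $R$ over which the
$\avg$ variables range. Let $f^\circ$ agree with $f$ on types that are possible
under true equality and in which no $\avg$ variable equals a constant or an
earlier variable. Let $f^\circ=0$ otherwise. Write $B^\circ(J)$ for the value
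obtained with $f^\circ$.

\begin{lemma}\label{lem:loose}
Let $B$ have a prefix in $\{\E,\M\}^*$ or $\A\{\E,\M\}^*$. For every loose state
$J$ and $\delta>0$ there is a state $I$, of size bounded computably in $B$,
$|J|$ and $\delta$, with $B(I)\ge B^\circ(J)-\delta$.
\end{lemma}
\begin{proof}
Assume $B^\circ(J)>0$. Call an element of $J$ {\em ordinary} if $J$ does not
declare it equal to a constant. Restricting $R$ to its ordinary elements cannot
lower $B^\circ$, since the others contribute zero. Let $I$ have one object for
each equality class of constants, $N$ copies of each ordinary element of $R$,
and $d$ copies of each other ordinary element. Map each object to an element
that it represents, and pull back all predicates except equality.

We assign the variables in $I$ and $J$ in parallel. The object taken by a
$\min$ or $\avg$ variable is mapped to $J$. For a $\max$ variable take the
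optimal element of $J$. If it is declared equal to a constant or an earlier
variable, reuse that object in $I$, and otherwise take an unused copy. For
large $N$, with probability at least $1-\delta$ every $\avg$ variable takes an
unused copy of an element of $R$. In that event the two tuples have the same
type whenever $f^\circ>0$. This uses the fact that the $\min$ variable, if
present, comes first, so that it cannot be a second copy of an element already
in use.
\qed
\end{proof}

\head{Closing a State under Witnesses:}
Fix a finite interpretation, called the {\em core}. A {\em pattern} is an
extension of the core by one element, its root, up to renaming of the root. In
any extension of the core each new element has a pattern. The following cyclic
construction is familiar from two-variable logic \cite{GKV}. It applies to
states and to loose states.

\begin{lemma}\label{lem:layers}
Let $G$ be a set of patterns. Let $X_*$ extend the core, and for $\pi\in G$ let
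$X_\pi$ extend $\pi$. Suppose that in all these extensions every element
outside the core has its pattern in $G$. Then $X_*$ has an extension by at most
$3\sum_\pi|X_\pi|$ elements in which every $y$ outside the core has a pattern
$\pi\in G$ and is the root of an induced copy of $X_\pi$ over the core.
\end{lemma}
\begin{proof}
Form three layers. Each contains, for every $\pi$, a copy of $X_\pi$ without
its root, all copies sharing the core. Elements of $X_*$ outside the core use
layer $0$, and elements of layer $i$ use layer $i+1\bmod 3$. If $y$ has pattern
$\pi$, define as in $X_\pi$ the atoms that join $y$ to the $\pi$-part of the
layer it uses, possibly with further arguments in the core. No two layers use
each other, so no atom is defined twice. All remaining atoms are false.
\qed
\end{proof}

\head{Cutting One Function into Blocks:}
For a map $a:V\to V$, the {\em boundary} of $C\subseteq V$ is
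$a(C)\setminus C$.

\begin{lemma}\label{lem:blocks}
For $\delta>0$ let $L=\lceil6/\delta\rceil$ and $K=L^2$. If $n=|V|\ge K/\delta$,
then all but $\delta n$ elements of $V$ can be partitioned into {\em blocks} of
size $K$ whose boundaries have total size at most $\delta n$.
\end{lemma}
\begin{proof}
Delete one edge from each cycle of $x\mapsto a(x)$, obtaining a forest in which
$a$ gives the parent. While some tree has more than $L$ vertices, take a lowest
vertex whose subtree has more than $L$ vertices. Remove, as one piece, a union
of subtrees of its children of total size between $L$ and $2L$. There are at
most $n/L$ such pieces, each with one boundary element. Make each remaining
tree a piece as well. Its boundary has at most one element, and is empty unless
a piece was removed from the tree. The boundaries thus total at most $2n/L$.

List $V$ piece by piece and cut the list into blocks of size $K$, discarding the
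remainder. A block meets at most two pieces partially, and these add at most
$4L$ to its boundary. The total is at most $6n/L$.
\qed
\end{proof}
The {\em cell} of a block is the list of its $K$ elements followed by their
images under $a$. For $\delta\le1/2$ the average boundary of a block has size at
most $2\delta K$.

\subsection{Sampling and Sharing Witnesses}

\begin{proposition}\label{prop:sample}
The classes $\{\E,\M\}^*$ and $\E^*\M\E\{\A,\M\}^*$ are solvable.
\end{proposition}
\begin{proof}
Let $I$ be a large state, with $n$ objects. For the first class, fix optimal
choices for the $\max$ variables as functions of the preceding $\avg$
variables. Draw $m$ objects, indexed by a set $R$. Let $J$ consist of the
constants, $R$, and the terms that apply a choice function to elements of $R$.
Pull back all atoms from $I$, including equality. The expectation of
$B^\circ(J)$ is at least $B(I)-d^2/n-d^2/m$, and Lemma~\ref{lem:loose} applies.

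For the second class write $B=\avg_x\max_u\cdots$, let $a(x)$ be an optimal $u$,
and apply Lemma~\ref{lem:blocks}. Draw $m$ blocks and let $I'$ be induced by
their cells and the constants. For an $\avg$ variable, and values $\bar w$ in
$I'$ of the preceding variables, let $g(\bar w,\cdot)$ be the function averaged
at this point when $B$ is evaluated in $I$. There are polynomially many such
functions in $m$. For large $m$ and $n$ we can therefore choose distinct blocks
whose boundaries total at most $3\delta mK$, and on whose union every
$g(\bar w,\cdot)$ has average within $2\delta$ of its average on $I$. At most a
$4\delta$ fraction of $I'$ lies outside the blocks.

Now evaluate $B$ in $I'$ from the inside out. Restricting a $\min$ to $I'$ loses
nothing. Each $\avg$ loses at most $6\delta$, even if objects outside the
blocks are counted as zero. For $x$ in a block the choice $a(x)$ is available.
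Hence $B(I')\ge B(I)-6d\delta$.
\qed
\end{proof}

In the third class a sample needs many more witnesses than it has objects. We
show that a logarithmic number can do the work of all of them.

\begin{proposition}\label{prop:share}
The class $\E^*\M\E\M^*\A\E^*$ is solvable.
\end{proposition}
\begin{proof}
Let $B=\avg_{x_1}\max_u\avg_{x_2,\ldots,x_k}\min_y\max_{\bar z}f$ and let $I$ be
large. Let $a(x_1)$ be an optimal $u$, and let $\theta(\bar x)$ be the value of
$\min_y\max_{\bar z}f$ in $I$ with this $u$. Apply Lemma~\ref{lem:blocks}. Call
an $m$-tuple of blocks good if its boundaries total at most $3\delta mK$ and
the average of $\theta$ over tuples taken from $k$ different entries is at least
$B(I)-(k+1)\delta$. For large $m$ at least half of the tuples are good, and
$k^2/m\le\delta$. Color a $2m$-tuple of blocks by the atomic type of its cells
and the constants, together with the values of $\theta$ on these objects.
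Lemma~\ref{lem:box} gives cells $e_{i,s}$ for $s<t=2^h$, where $h$ is chosen
below.

Let $H$ be induced by these cells and the constants. A {\em frame} is the part
of $H$ induced by the constants and two cells from each sequence. Let $H_0$ be
the frame with indices $0$ and $1$. Every frame is isomorphic to $H_0$ by the
map that respects positions and the order of indices, and this map preserves
$\theta$. For $b<h$ define $p_b:H\to H_0$ by fixing the constants and sending
$e_{i,s}$, position by position, to $e_{i,s(b)}$, where $s(b)$ is bit $b$ of
$s$.

We check that $p_b$ is well defined. Suppose $e_{i,s}[l]=e_{i,s'}[l']$ for some
$s<s'$. By homogeneity this holds for all $s<s'$. Using the indices $0,1,2$ we
get $e_{i,0}[l]=e_{i,1}[l]$ and $e_{i,1}[l']=e_{i,2}[l']$, so both positions
hold one fixed object throughout the sequence. Homogeneity gives the same
conclusion directly for an object that is a constant or lies in two sequences.
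All such objects are fixed by $p_b$. Finally, repetitions inside a cell are the
same in all cells of a sequence.

Apply Lemma~\ref{lem:layers} to the core $H_0$ and the set $G$ of patterns
realized in $I$. For $X_\pi$ take one object $y$ of pattern $\pi$ together with
optimal $\bar z$ for all $\bar x$ from the blocks of $H_0$. For $X_*$ take such
witnesses for all $y\in H_0$. We obtain $I_0\supseteq H_0$, of size bounded
independently of $h$, in which $\min_y\max_{\bar z}f\ge\theta(\bar x)$ for all
these $\bar x$.

Let $I'$ consist of $H$ and $h$ disjoint copies $W_b$ of $I_0\setminus H_0$.
Extend $p_b$ to $W_b$ in the obvious way, and use it to pull back the atoms on
$H\cup W_b$ that involve $W_b$. Other new atoms are false. Take $\bar x$ from
blocks of $k$ different sequences, and any $y\in I'$. We claim that for some $b$
and some frame, the frame and $W_b$ together contain $y$ and the cells of
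$\bar x$, and are mapped isomorphically onto $I_0$ by $p_b$.

Prescribe the cells of $\bar x$, and one cell containing $y$ if there is one. At
most one sequence has two prescribed cells. If so, let $b$ be the highest bit
in which their indices differ. If $y\in W_b$, use that $b$, and otherwise any
$b$. In each remaining sequence take the prescribed index, or an arbitrary one,
and the index obtained by flipping its bit $b$. Now in every sequence the lower
index has bit $b$ equal to $0$ and the upper one has it equal to $1$. This
proves the claim.

So $\bar x$ has value at least $\theta(\bar x)$ in $I'$. For large $h$ we have
$d+h|I_0|\le\delta2^h$, and at most a $4\delta$ fraction of $I'$ lies outside the
blocks. All transversals are good, so $B(I')\ge B(I)-(5k+2)\delta$.
\qed
\end{proof}

\subsection{Witnesses of Unbounded Depth}

After adding unused variables, a diagram in the last class has the form
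\[
B=\min_y\avg_{r_1}\max_{z_1}\cdots\avg_{r_k}\max_{z_k}f .
\]
Every witness must serve as $y$ in turn. A long chain of witnesses can depend on
the whole of a sample, which then no longer estimates its averages. Sampling
therefore handles only a bounded depth. We show that some bounded depth is
enough.

We work with loose states and fix a rational $v$. A core now consists of the
set $R$ and one further element for each constant. A {\em move} at an element
$y$ adjoins {\em children} $y[r_1,\ldots,r_i]$, for $1\le i\le k$ and
$r_1,\ldots,r_i\in R$, and specifies the new atoms. Its {\em payoff} is
\[
\avg_{\bar r\in R^k}f^\circ(y,r_1,y[r_1],\ldots,r_k,y[r_1,\ldots,r_k]).
\]
For a set $G$ of patterns, let $\Pre_\eps(G)$ contain the patterns whose root has
a move with the following two properties. The payoff is at least $v-\eps$, and
for all but an $\eps$ fraction of the tuples $\bar r$, the $k$ children along
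$\bar r$ have patterns in $G$. This operator is monotone in $G$ and $\eps$. Let
$G_j$ be the result of applying $\Pre_{1/j}$ to the set of all patterns $j$
times. Then $G_{j+1}\subseteq G_j$ and $G_{j+1}\subseteq\Pre_{1/(j+1)}(G_j)$.

\begin{lemma}\label{lem:renew}
Take any sequence of cores with $|R_n|\to\infty$, and $0<\eps<1$. There is a $j$
such that, for infinitely many $n$, some set $G\supseteq G_j$ of patterns over
the $n$th core satisfies $G\subseteq\Pre_\eps(G)$.
\end{lemma}
The proof is in the appendix. It writes a tree of witnesses as a function of
independent labels on the subsets of $R$. At each step down the tree, the labels
belonging to a small part of $R$ are exchanged for standard ones. This costs
little per step, and after a fixed number of steps the patterns are near a
countable list of families that does not depend on the starting point.

\begin{proposition}\label{prop:depth}
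The class $\E^*\A\{\E,\M\}^*$ is solvable.
\end{proposition}
\begin{proof}
A {\em $j$-certificate} is a core with $|R|=m_j$, together with a move of payoff
at least $v-1/j$ at each element of the core, such that all children have
patterns in $G_j$. For given $m_j$ its existence is decidable.

We can compute $m_j\ge j$ and $n_j$ such that every state $I$ with $n\ge n_j$
objects and $B(I)\ge v$ yields a $j$-certificate. Indeed, let $R$ index a sample
from $I$. Below each element of the core grow children to depth $j+1$, interpret
them by the optimal choices of the $z_i$ in $I$, and pull back all atoms. There
are polynomially many payoffs in $|R|$. Each is a sample average with boundedly
many parameters and with mean at least $v-d^2/n$. The sampling bound makes all
of them at least $v-1/j$.

Conversely, suppose that certificates exist for all $j$, and apply
Lemma~\ref{lem:renew} to their cores. For arbitrarily large $n$, the children in
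the $n$th certificate have patterns in a set $G\subseteq\Pre_\eps(G)$. Let $X_*$
be that certificate. For $\pi\in G$ let $X_\pi$ be a move witnessing
$\pi\in\Pre_\eps(G)$, with the children whose patterns are outside $G$ deleted.
Lemma~\ref{lem:layers} gives a loose state of value at least
$v-\max(2\eps,1/n)$. By Lemma~\ref{lem:loose}, $\val(B)\ge v$.

Now list every rational $v$ for which there is a $j$ such that no
$j$-certificate exists and no state with fewer than $n_j$ objects has value at
least $v$. Every listed $v$ is at least $\val(B)$, and every $v>\val(B)$ is
listed. Enumerating states gives lower bounds converging to $\val(B)$. Run both
enumerations until they are within the requested precision.
\qed
\end{proof}

\section{Prefixes with No Computable Focus Bound}

Finite satisfiability is undecidable for $\forall\exists\forall$ sentences, and
for $\forall\forall\exists$ sentences with equality \cite{BGG,Goldfarb}. A
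sentence is a diagram of value $0$ or $1$, so $\A\E\A$ and $\A\A\E$ are
unsolvable. For the other patterns we use the undecidability theorem for
subgroup tests \cite{BCLV,BCV}. We state it with all challenges of a test merged
into their conjunction, which preserves both alternatives.

\begin{quote}
From a Turing machine one can compute a finite set $\mathcal K$ of words in a
free group with generators $s_0,\ldots,s_{e-1}$, a family $\mathcal J$ of
subsets of $\mathcal K$, and a rational $\lambda_0>0$ with the following
property. In an action of the group on a finite nonempty set, call $x$
{\em accepted} if $\{w\in\mathcal K:xw=x\}\in\mathcal J$. If the machine halts,
then in some action all points are accepted. Otherwise, in every action at
least a $\lambda_0$ fraction of the points is not accepted.
\end{quote}

\head{Two Permutations:}
Our prefixes have room for only two witnesses, so we first pass to two
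generators $\sigma,\tau$. Assume $e\ge2$, and let $w\mapsto\hat w$ be the
homomorphism with $\hat s_i=\sigma^i\tau\sigma^{-i}$. Let $W$ be the set of
reduced words in $\sigma,\tau$ of length at most $\ell$, where $\ell\ge e$ is
such that $W$ contains the images of all prefixes of words in $\mathcal K$. A
{\em color} is a pair in $\mathbb Z_e\times\{1,\ldots,|W|\}$, whose first entry
is its {\em level}. Let $\mathcal D$ consist of the colorings $c$ of $W$ such
that
\begin{itemize}
\item the level of $c(w)$ is that of $c(1)$ plus the exponent sum of $\sigma$ in
$w$, and
\item if $c(1)$ has level $0$, then
$\{w\in\mathcal K:c(\hat w)=c(1)\}\in\mathcal J$.
\end{itemize}
Given two permutations of a finite colored set, say that $x$ {\em passes} if the
coloring $w\mapsto color(xw)$ is in $\mathcal D$, and $color(xw)=color(x)$
implies $xw=x$ for $w\in W$.

If the machine halts, take an action on a set $X$ with all points accepted. On
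$X\times\mathbb Z_e$ put $(x,i)\sigma=(x,i+1)$ and $(x,i)\tau=(xs_i,i)$, and give
$(x,i)$ level $i$. Complete the colors greedily so that distinct points within
distance $\ell$ differ. Then all points pass, and $\sigma$ fixes none.

Suppose the machine does not halt, and a fraction $\gamma$ of $n$ points fails.
The set $X_0$ of points of level $0$ has size at least $(1-\gamma)n/e$. Let
$s_i$ act on $X_0$ by the first return map of $\hat s_i$. For a passing
$x\in X_0$ and $w\in\mathcal K$, the images of all prefixes of $w$ keep $x$ in
$X_0$. Hence $xw=x\hat w$, and $x$ is accepted. It follows that
$\lambda_0\le\gamma e/(1-\gamma)$, so $\gamma\ge\lambda_0/(2e)$.

\head{Naming Objects by Sets:}
For $w\in W$, use unary predicates to give each object $x$ a color $C_w(x)$, and
a binary predicate $N_w$ to give it a set $N_w(x)=\{r:N_w(x,r)\}$. These are the
claims of $x$ about the color and the name of $xw$. Put
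$\kappa=1/(10(\ell+1))$ and $\lambda=\lambda_0/(2e|W|)$. Given a metric $\dist$
on sets of objects, call a set $X$ of objects {\em sound} if all $x\in X$
satisfy:
\begin{enumerate}
\item $\dist(N_1(x),N_1(x'))\ge0.4$ for every other $x'\in X$.
\item $(C_w(x))_w\in\mathcal D$, and $\dist(N_w(x),N_1(x))\le\kappa$ whenever
$C_w(x)=C_1(x)$.
\item For each $s\in\{\sigma,\tau\}$ there is an object $z$ with
$C_w(z)=C_{sw}(x)$ and $\dist(N_w(z),N_{sw}(x))\le\kappa$ whenever $w,sw\in W$.
\end{enumerate}

\begin{lemma}\label{lem:sound}
If the machine does not halt, every sound set misses at least a $\lambda$
fraction of the objects.
\end{lemma}
\begin{proof}
For $x\in X$ let $xs$ be an object $z$ as in condition~3. Since
$N_{s^{-1}}(z)$ is within $\kappa$ of $N_1(x)$, condition~1 makes this map
injective. Extend both maps to permutations and color the objects by $C_1$.

Suppose $xw\in X$ for all $w\in W$. Then condition~3 holds across every edge of
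the path from $x$ to $xw$, whichever way the edge is traversed. Induction on the
length gives $C_1(xw)=C_w(x)$ and $\dist(N_1(xw),N_w(x))\le\ell\kappa$. If $xw$
has the color of $x$, then $\dist(N_1(xw),N_1(x))\le(\ell+1)\kappa<0.4$, so
$xw=x$. Thus $x$ passes. The fraction of failing points is therefore at most
$|W|$ times the fraction outside $X$.
\qed
\end{proof}

We use the following quantifier-free formulas, where $P_\sigma,P_\tau$ are
further binary predicates.
\begin{align*}
\mathit{name}(x,r)&:\ N_1(x,r)\leftrightarrow r=x\\
\mathit{self}(x,r)&:\ (C_w(x))_w\in\mathcal D\ \wedge\
 \textstyle\bigwedge_w\big(C_w(x)=C_1(x)\to(N_w(x,r)\leftrightarrow N_1(x,r))\big)\\
\mathit{link}_s(x,z,r)&:\ \textstyle\bigwedge_{w,sw\in W}
 \big(C_w(z)=C_{sw}(x)\wedge(N_w(z,r)\leftrightarrow N_{sw}(x,r))\big)\\
\mathit{mark}(x,y,r)&:\ \mathit{self}(x,r)\wedge
 \textstyle\bigwedge_s\big(P_s(x,y)\to\mathit{link}_s(x,y,r)\big)
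\end{align*}
Let $\mathit{far}(x,y,r)$ be $1/2$ if $y=x$, and $[N_1(x,r)\ne N_1(y,r)]$
otherwise.

When the machine halts, an {\em intended state} consists of disjoint copies of
the action in which all points pass. In it $C_w(x)$ and $N_w(x)$ are the color
and name of $xw$, and $P_s$ is the graph of $s$. Where $\mathit{name}$ is used,
the name of $x$ is $\{x\}$. Where $\mathit{far}$ is used, names are random sets,
so that with many copies any two differ on a fraction $1/2-o(1)$ of the objects.

\begin{proposition}\label{prop:hard}
The prefixes $\M\E\E\A$, $\M\M\E\A$, $\M\A\E\M$ and $\M\A\M\E$ are unsolvable,
even with predicates of arity at most two and no constants.
\end{proposition}
\begin{proof}
In each case we give a diagram whose value is a known number if the machine
halts, and is smaller by a computable amount otherwise. The first two cases use
the discrete metric, and the last two use normalized Hamming distance.

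For $\M\E\E\A$ take
\[
\avg_x\max_{z,z'}\min_r\,
[\mathit{name}\wedge\mathit{self}\wedge\mathit{link}_\sigma(x,z,r)\wedge
\mathit{link}_\tau(x,z',r)].
\]
Intended states have value $1$. In any state the objects $x$ of value $1$ form a
sound set, so without halting the value is at most $1-\lambda$.

For $\M\M\E\A$ add a unary predicate $U$. Let $s=\sigma$ if $U(y)$ and $s=\tau$
otherwise, and take
\[
\avg_{x,y}\max_z\min_r\ \tfrac12
[\mathit{name}\wedge\mathit{self}\wedge\mathit{link}_s(x,z,r)]
+\tfrac12[U(x)\ne U(y)].
\]
If $U$ has density $p$, the second term contributes $p(1-p)$. So the value is at
most $3/4$, and intended states with $p=1/2$ attain this. If
$p\notin[1/3,2/3]$, at least $1/36$ is lost. Otherwise note that the objects $x$
that succeed for both $s$ form a sound set, and every other $x$ fails for at
least a third of all $y$. Without halting at least $\lambda/6$ is lost.

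For the last two prefixes let $s=\sigma$ if $y=x$ and $s=\tau$ otherwise. Let
$\chi$ be the formula $y\ne x\vee z\ne x$, and take
\begin{gather*}
\avg_x\min_y\max_z\avg_r\ (1-\kappa)
 [\chi\wedge\mathit{self}\wedge\mathit{link}_s(x,z,r)]+\kappa\,\mathit{far},\\
\avg_x\min_y\avg_r\max_z\ (1-\kappa)
 [\chi\wedge\mathit{mark}\wedge P_s(x,z)]+\kappa\,\mathit{far}.
\end{gather*}
The choice $y=x$ bounds the value of every $x$ by $1-\kappa/2$, and intended
states approach this bound. Let $X$ contain the objects of value at least
$1-0.6\kappa$. For $x\in X$ and any $y$, the average of $\mathit{far}$ is at
least $0.4$, and under optimal choices of $z$ the bracket fails for at most a
fraction $0.6\kappa/(1-\kappa)\le\kappa$ of all $r$. This gives conditions 1
and~2. Taking $y=x$ produces some $z\ne x$, so both values of $s$ occur. In the
first diagram this gives condition~3. In the second it gives objects $z$ with
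$P_s(x,z)$, and condition~3 follows by taking them as $y$. So $X$ is sound, and
without halting at least $0.1\kappa\lambda$ is lost.
\qed
\end{proof}

We can now put the two sides together.

\begin{theorem}\label{thm:main}
For any aggregation prefix the following are equivalent:
\begin{enumerate}
\item The diagrams with this prefix are solvable.
\item They have a computable focus bound.
\item The prefix has no word of {\rm(\ref{eq:bad})} as a subsequence.
\item The prefix is a subsequence of a word in one of the classes
{\rm(\ref{eq:good})}.
\end{enumerate}
One algorithm solves all such prefixes, over all vocabularies.
\end{theorem}
\begin{proof}
We have shown that 1 and 2 are equivalent, that 1 implies 3, and that 4 implies
1 by algorithms uniform in the diagram. Assume 3. A prefix without $\A$ is in
the first class. Otherwise write it as $u\A w$ with no $\A$ in $u$. Then $u$
avoids $\M\E\E$ and $\M\M\E$, so it is a subsequence of a word in
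$\E^*\M\E\M^*$. If $w$ has no $\E$, we are in the second class. If $w$ has an
$\E$, then it has no $\A$, because $\A\E\A$ and $\A\A\E$ are excluded. If also
$u$ has no $\M$, we are in the fourth class. If $u$ has an $\M$, then $w$ has
none, because $\M\A\E\M$ and $\M\A\M\E$ are excluded, and we are in the third
class.
\qed
\end{proof}

\section{Comparison and Reduction of GFODDs}

The loss from replacing $B$ by $B'$ is $\err(B,B')=\sup_I(B(I)-B'(I))$. As
before, computing it to any precision is equivalent to computing the size of a
state on which it is nearly attained. Note that $1-B'$ is a diagram whose prefix
is that of $B'$ with $\E$ and $\A$ exchanged. Thus $\min$ aggregation enters the
problem even when the planner uses only $\max$ and $\avg$.

\begin{theorem}\label{thm:compare}
For a prefix in $\{\E,\M\}^*$, the quantity $\err(B,B')$ is computable to any
precision for pairs of diagrams with this prefix if and only if the prefix is a
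subsequence of a word in $\E^*\M\E\M^*$ or $\E\M^*\E$.
\end{theorem}
\begin{proof}
For $\E^*\M\E\M^*$, standardize the variables apart and write $(B+1-B')/2$ with
the operators of $B$ first. The prefix is in $\E^*\M\E\{\A,\M\}^*$, and
Theorem~\ref{thm:main} applies.

For $\E\M^*\E$, fix a large state $I$ and make the optimal value of the first
variable of $B$ a constant. Then $B=\avg_{\bar x}\max_zf$ and
$1-B'=\min_y\avg_{\bar x}\min_{y'}g$, with $\bar x$ of length $k$. In $I$ let
$z(\bar x)$ be optimal, $\theta(\bar x)=\max_zf$ and
$\theta'(y,\bar x)=\min_{y'}g$. For a tuple $T$ of objects let $T^+$ list the
constants, $T$, and $z(\bar x)$ for all $\bar x$ from $T$. Call an $m$-tuple $T$
good if the averages of $\theta$, and of $\theta'(y,\cdot)$ for all $y\in T^+$,
over tuples from $T$ are within $\delta$ of their averages in $I$. For large $m$
at least half of the tuples are good. Color a $2m$-tuple $T$ by the atomic type
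of $T^+$ and the values of $\theta,\theta'$ on it. Lemma~\ref{lem:box} gives $m$
sequences of $t$ points.

The type of $T^+$ is the same for all transversals $T$. Let $I'$ consist of the
$mt$ points and one {\em extra} object for each object of $T^+\setminus T$. Name
each extra object by one term, a constant or $z(\bar x)$, which depends on at
most $k$ sequences. Call a subset of $I'$ {\em tame} if it has at most two points
in each sequence, and at most one in each sequence on which one of its extra
objects depends. Map a tame set into $I$ by fixing its points and evaluating its
terms on a transversal through its points in the latter sequences. This map is
injective, since the transversal can be made to pass through any one point of
the set without changing the terms. By homogeneity the type of the image does
not depend on the transversal. These types therefore define consistently the
atoms on tame sets. Other atoms are false.

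Fix $y\in I'$. For large $m$ and $t$, all but a $\delta$ fraction of the tuples
$\bar x$ consist of points from $k$ different sequences that $y$ neither belongs
to nor depends on. For these, $y$, $\bar x$, the constants and any one further
object form a tame set. So $\min_{y'}g$ and $\max_zf$ are at least the
corresponding values of $\theta'$ and $\theta$ on a transversal. Each of $B$ and
$1-B'$ thus loses at most $2\delta$ in passing to the bounded state $I'$.

Every other prefix contains $\M\E\E$, $\M\M\E\M$ or $\E\E\M\M\E$. Indeed, a
prefix outside the first class that avoids $\M\E\E$ is $\E^a\M^b\E\M^c$ with
$b\ge2$, and it is outside the second class only if $c\ge1$ or $a\ge2$. For
$\M\E\E$ take
\[
B=\avg_x\max_{z,z'}[P_\sigma(x,z)\wedge P_\tau(x,z')],\qquad
1-B'=\avg_x\min_{y,r}[\mathit{name}\wedge\mathit{mark}].
\]
For the other two let $U(y)$ select $s$ as before, and take
\[
B=\avg_{x,y}\max_z\ \tfrac12[P_s(x,z)]+\tfrac12[U(x)\ne U(y)],
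\]
with $1-B'$ equal, respectively, to
\[
\avg_x\min_y\avg_r\big((1-\kappa)[\mathit{mark}]+\kappa\,\mathit{far}\big)
\quad\text{and}\quad
\min_{x,y,r}[\mathit{name}\wedge\mathit{mark}].
\]
Pad with unused variables. Each of $B$ and $1-B'$ has an upper bound, namely
$1$, $3/4$ or $1-\kappa/2$, and if the machine halts the intended states
approach both bounds at once. Suppose a state comes within $\gamma<1/36$ of the
sum of the bounds. The estimates in Proposition~\ref{prop:hard} show that all
but a $6\gamma$ fraction of the objects have successors under $P_\sigma$ and
$P_\tau$. They also show that all but a $10\gamma/\kappa$ fraction satisfy
conditions 1 and 2, and satisfy the requirement of condition~3 with each of
their successors. The objects with both properties form a sound set. If
$(6+10/\kappa)\gamma<\lambda$, the machine halts by Lemma~\ref{lem:sound}.
\qed
\end{proof}

\head{Relation to Model Checking Reductions:}
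The reduction of \cite{JKTRF} redirects to the value $0$ those edges of a diagram
$B$ that no focus state needs. The result $B'$ satisfies $B'\le B$, with
equality on the focus states. There are finitely many possible results, and the
prefix is in $\E^*\M$. By Theorem~\ref{thm:compare} we can compute an $N$ such
that, for each of them, $\err(B,B')$ is attained to within $\eps$ on a state with
at most $N$ objects. If these states are all focus states, then
$B-\eps\le B'\le B$ on states of every size. For the prefix $\avg\max\max$, in
contrast, no algorithm approximates the worst case difference of two given
diagrams.

\section{Conclusions}

The paper classifies the aggregation prefixes for which reasoning about all
finite states can be replaced, up to any given error, by evaluation on states of
computable size. It does so for the value of a diagram over $\max$, $\min$ and
$\avg$, and for the difference of two diagrams over $\max$ and $\avg$. The results
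concern computability, and the focus bounds are not practical. Two of them use
Ramsey's theorem, and the one for $\E^*\A\{\E,\M\}^*$ is found by a search for
which we have no time bound. The complexity of the four classes remains open. It
is also open whether the four new patterns stay unsolvable at a fixed precision,
since our reductions take the precision from the input.

\section*{Appendix}

\section{Proof of Lemma~\ref{lem:renew} (Bounded Depth Suffices)}

Take the ultraproduct of the cores along a nonprincipal ultrafilter, and write
$R$ for the ultraproduct of the $R_n$. Patterns and moves are now internal, that
is, ultraproducts of patterns and moves. Each $R^p$ carries the Loeb measure
$\mu$ induced by the uniform distributions. We use \L o\'s's theorem, countable
saturation, Fubini's theorem for these measures, and the fact that every
measurable set differs from an internal set by a null set (see \cite{ES}). The
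sets $G_\nu$ are defined and internal for infinite integers $\nu$ too. Let
$G_\infty$ be the intersection of the $G_j$ over finite $j$. Payoffs are compared
with real numbers through their standard parts.

Fix an integer $D>k/\eps$. We will find a single infinite $\nu$ such that
\begin{equation}\label{eq:goal}
G_\infty\subseteq\Pre_\eps^{D+1}(G_{\nu-1}).
\end{equation}
This proves the lemma. The right side is internal, so by saturation it contains
$G_j$ for a finite $j$. Hence $G_j\subseteq\Pre_\eps^{D+1}(G_j)$. The same
inclusion holds over infinitely many of the finite cores, and there we take
$G=\bigcup_{i=0}^{D}\Pre_\eps^i(G_j)$.

\head{Labels:}
For $S\subseteq\{1,\ldots,p\}$ let $\F_S$ be the $\sigma$-algebra on $R^p$
generated by the null sets and the internal sets that depend only on the
coordinates in $S$. Let $\F_p^-$ be generated by the $\F_S$ for proper subsets
$S$. A {\em labeling} $\eta$ is a sequence of symmetric measurable functions
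$\eta_p:R^p\to[0,1]$, $p\ge1$. We write $\eta_S$ for $\eta_{|S|}$ applied to the
coordinates in $S$. A labeling, or a pair of labelings, is {\em free} if for
every $p$ its $p$th component is uniform on $[0,1]$, respectively $[0,1]^2$, and
independent of $\F_p^-$.

By Fubini's theorem, fixing the coordinates outside $S$, a free pair at $S$ is
independent of the $\sigma$-algebra generated by all $\F_T$ with
$T\not\supseteq S$. Suppose that $(\beta,\eta)$ and $(\beta,\xi)$ are free. For
each nonempty $S$ choose $\omega_S\in\{\eta_S,\xi_S\}$ by a rule that depends only
on the labels $\beta_{\{i\}}$, $i\in S$. Then $(\beta_S,\omega_S)$ is again
uniform and has the same independence property. Exposing the sets in order of
size gives:
\begin{itemize}
\item[$(*)$] The pairs $(\beta_S,\omega_S)$ are independent and uniform. For each
set $P$ of coordinates, those with $S\not\subseteq P$ are jointly independent of
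$\F_P$.
\end{itemize}

The next lemma is a relative form of the representation theorems of Hoover
\cite{Hoover} and of Elek and Szegedy \cite{ES}. We include a proof.

\begin{lemma}\label{lem:code}
Given countably many measurable relations on $R$ and a free labeling $\beta$,
there is an $\eta$ such that $(\beta,\eta)$ is free and each relation is almost
everywhere a Borel function of the labels $(\beta_S,\eta_S)$ on subsets of its
arguments. The same holds with $\beta$ omitted throughout.
\end{lemma}
\begin{proof}
Order $R$ internally and let $pos:R\to[0,1]$ be the normalized rank. Choose
countably generated, permutation invariant $\sigma$-algebras $\mathcal A_p$ on
$R^p$ as follows. They make the given relations, $\beta$ and $pos$ measurable.
Each $\mathcal A_p$ contains the algebra $\mathcal A_p^-$ generated by the copies
of the lower algebras on proper subsets of the coordinates. Finally,
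$\mu(Y\mid\F_p^-)$ is $\mathcal A_p^-$-measurable for $Y\in\mathcal A_p$. These
conditions can be met in countably many closure steps, because each conditional
probability depends on only countably many sets of lower arity.

Let $h_p$ be a real variable encoding generators of $\mathcal A_p$, evaluated on
the tuple sorted by $pos$. It is symmetric, and together with the positions it
generates $\mathcal A_p$ up to null sets. There is a symmetric uniform $\zeta_p$
independent of $\F_p^-\vee\mathcal A_p$. To obtain it, label the $p$-subsets of
$R_n$ independently at random. On any given set of tuples, a deviation of
$\delta|R_n|^p$ in the number of labels in a given interval has probability
$\exp(-\Omega(\delta^2|R_n|^p))$. There are only $\exp(O(|R_n|^{p-1}))$
intersections of sets that each ignore a coordinate. A union bound therefore
covers all of these, intersected with a slowly growing list of internal
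representatives of a countable algebra generating $\mathcal A_p$, and a slowly
growing list of rational intervals, with $\delta\to0$ slowly. Take the
ultralimit.

Let $\Phi$ be the conditional distribution function of $h_p$ given $\F_p^-$ and
$\beta_p$. The algebras $\mathcal A_p$ and $\F_p^-$ are conditionally independent
given $\mathcal A_p^-$, and $\beta_p$ is $\mathcal A_p$-measurable. So $\Phi$
depends only on $\mathcal A_p^-$ and $\beta_p$. Put
\[
\eta_p=(1-\zeta_p)\,\Phi(h_p-)+\zeta_p\,\Phi(h_p).
\]
This variable is symmetric, uniform, and independent of $\F_p^-$ and $\beta_p$
jointly, and $h_p$ is the $\eta_p$-quantile of $\Phi$. By induction on $p$,
every set in $\mathcal A_p$ is almost everywhere a function of the labels.
\qed
\end{proof}

\head{Trees:}
A {\em tree} is obtained from a pattern by making a move at the root, then at
each child, and so on through all finite depths. The root and its descendants
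are the {\em nodes}. The name of a node of depth $t$ lists $t$ tuples from $R$. A
ground atom mentions finitely many elements of $R$, as arguments or inside names
of nodes. Replacing the distinct ones by variables, in order of first
occurrence, gives its {\em shape}. A tree is specified by one internal relation
on $R$ for each shape that contains a node, and these relations can be chosen
arbitrarily. Up to any given depth there are finitely many shapes. The shapes
without nodes describe the core. ``Almost every node'' means almost every choice
of the elements in a name, for every depth and every choice of the lengths of the
tuples.

If $\pi\in G_\infty$, then by saturation $\pi\in G_\rho$ for an infinite $\rho$.
Choosing moves accordingly gives a tree with root pattern $\pi$ in which almost
every node has payoff at least $v$. Conversely, suppose that in some tree almost
every node of depth at least $D$ has payoff at least $v$. By Fubini's theorem and
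induction on $i$, almost every such node has its pattern in the $i$th iterate of
$\Pre_{1/j}$ on the set of all patterns, for all finite $i$ and $j$. So almost
every node of depth $D$ has its pattern in $G_\infty$.

\head{The Choice of $\nu$:}
By Lemma~\ref{lem:code}, fix a free $\beta$ that determines the relations of the
core, and fix any $\xi$ with $(\beta,\xi)$ free. Fix internal versions of the
binary digits of all $\beta_p$ and $\xi_p$. A {\em simple family} is a family of
patterns $(\pi_{\bar a})_{\bar a\in R^q}$ of the following kind. For each shape,
the truth of an atom involving the root and elements $\bar r$ is a fixed Boolean
function of finitely many of these digits on subtuples of $(\bar a,\bar r)$.
There are countably many simple families, and each is internal.

The {\em distance} of two patterns is the fraction of $\bar r\in R^k$ for which
they differ on some atom over the root, the constants and $\bar r$. Replacing the
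root pattern of a move changes the payoff by at most this distance, and does not
change the patterns of the children.

For a simple family let $Z_j$ be the set of $\bar a$ such that $\pi_{\bar a}$ is
within $\eps/3$ of a member of $G_j$. These sets are internal and decreasing.
Consider the following conditions on $\nu$, for all finite $i$ and all simple
families: $\nu\ge i$, and the internal density of $Z_\nu$ is at least
$\lim_j\mu(Z_j)-1/i$. Any finitely many are met by a finite $\nu$, so by
saturation all are met by one infinite $\nu$. For this $\nu$ and every simple
family,
\begin{equation}\label{eq:stable}
\mu\Big(\bigcap_{j\text{ finite}}Z_j\setminus Z_\nu\Big)=0 .
\end{equation}

\head{Exchanging the Labels:}
Let $\pi\in G_\infty$, and take a tree with root pattern $\pi$ in which almost
every node has payoff at least $v$. By Lemma~\ref{lem:code} there is an $\eta$,
with $(\beta,\eta)$ free, such that the relation of each shape $\alpha$ is almost
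everywhere a Borel function $F_\al pha$ of the labels $(\beta_S,\eta_S)$.

We define a new tree. Divide $R$ into $D$ groups of equal measure by
$group(r)=\lceil D\beta_1(r)\rceil$. In a shape containing a node, give each
variable a {\em time}. If it occurs in a name, its time is the least $t$ such
that it occurs in the $t$th tuple of a name. Otherwise its time is one more than
the greatest depth of a node in the shape. Call an argument {\em switched} if
its group is smaller than its time. Let $\omega_S=\xi_S$ if $S$ contains a
switched argument, and $\omega_S=\eta_S$ otherwise. The new relation for $\alpha$
is an internal version of $F_\alpha((\beta_S,\omega_S)_S)$. Nothing is switched
in the root pattern, so we can keep it exactly equal to $\pi$.

Consider a node of depth $t$ whose name has the distinct elements $\bar a$, and
a further random tuple $\bar r$. In the old tree the quantity averaged in the
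payoff is a Borel function $\Psi$ of the labels on subsets of $(\bar a,\bar r)$.
Let $\psi$ be obtained from $\Psi$ by integrating out the labels of all sets that
meet $\bar r$. By $(*)$ the old payoff is $\psi$ applied to the labels on subsets
of $\bar a$, and these are independent and uniform. Hence $\psi\ge v$ almost
everywhere.

In the new tree each element of $\bar a$ has the same time in all atoms that
enter the payoff, while each $r_i$ has time $t+1$ or $t+2$, depending on the
atom. If all $r_i$ had time $t+1$ throughout, the quantity averaged would be
$\Psi$ applied to a single system of labels $(\beta_S,\omega_S)$. By $(*)$ the
payoff would then be at least $v$ for almost all $\bar a$. The two times give
different results only when some $r_i$ is in group $t+1$. This has probability at
most $k/D$, and is impossible for $t\ge D$. So in the new tree almost every node
has payoff at least $v-k/D>v-\eps$, and almost every node of depth at least $D$
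has payoff at least $v$. In particular, almost every node of depth $D$ has its
pattern in $G_\infty$.

\head{Reaching $G_{\nu-1}$:}
Take a node of depth $D$ whose name has the elements $\bar a$. In its pattern
every argument from $R$ outside $\bar a$ is switched. The pattern is thus given
by Borel functions of labels of $\beta$, labels of $\xi$, and labels of $\eta$
{\em on subsets of $\bar a$ only}. Approximate these functions in measure by
functions of finitely many digits. Each value of the finitely many digits of
$\eta$ involved defines a simple family. By Markov's inequality, for any
$\delta>0$ we obtain finitely many simple families with the following property.
For all $\bar a$ outside a set of measure $\delta$, the pattern of the node is
within $\eps/3$ of the member $\pi_{\bar a}$ of one of them.

Since the pattern is in $G_\infty$ for almost every $\bar a$, equation
(\ref{eq:stable}) shows that for almost all of these $\bar a$ it is within
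$2\eps/3$ of a member of $G_\nu$. As $G_\nu\subseteq\Pre_{1/\nu}(G_{\nu-1})$,
replacing the root of the corresponding move shows that it lies in
$\Pre_\eps(G_{\nu-1})$. Here $\delta$ was arbitrary, so this holds for almost
every node of depth $D$. Applying Fubini's theorem $D$ times, with the payoff
bound above, puts the root pattern $\pi$ in $\Pre_\eps^{D+1}(G_{\nu-1})$. This is
(\ref{eq:goal}).
\qed

\end{document}
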